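# Towards Understanding Which Noise Can Replace Adversarial Training in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether training on randomly perturbed data can reproduce adversarial training exactly. We study linear classification of two balanced Gaussian classes with a common covariance, under zero-one loss and with infinite data. The noise law may depend on the attack norm but not on the data. We require that, as its scale grows, the trained hyperplane is unique and equals the adversarially optimal one for an attack radius that moves continuously from zero towards its largest useful value.

For $\ell_p$-attacks with $p\ge2$, a Cauchy noise does this in every dimension. For $p\ne2$, no noise of finite variance does. For spherical classes, a suitable noise exists for every smooth, positively curved attack norm if and only if $d\le4$, and none exists for $p<2$ when $d\ge5$. This is the threshold of the Busemann–Petty problem. If one noise must serve all covariances, it exists for $\ell_p$ exactly when $p\ge2$ or $d\le2$.

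## 1. Introduction

Adversarial training (Madry et al., 2018) is the standard defense against adversarial examples, but it solves a maximization problem at every training point. Data-randomized training only adds independent noise to the inputs. It is natural to ask when the second can do the work of the first.

The paper *Towards Understanding the Trade-off Between Accuracy and Adversarial Robustness*, cited below as [TUT], proposes an exact correspondence. For two spherical Gaussians, it argues that increasing the level of Gaussian noise moves the trained hyperplane through every optimal compromise between accuracy and robustness. That analysis keeps the hyperplane perpendicular to the line joining the means, and follows its offset. This is justified for $\ell_2$-attacks. Under other attacks the optimal hyperplane generally rotates (Bhagoji et al., 2019), and isotropic noise never rotates it.

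We ask **for which attack norms some other noise reproduces the rotation exactly**. We say that such a noise *traces the trade-off*. For linear classifiers, zero-one loss, infinite data, and balanced Gaussian classes with a common covariance, we prove the following.

- For $\ell_\infty$-attacks, independent Cauchy noise on each coordinate traces the trade-off. Noise levels correspond bijectively to attack radii. A multivariate Cauchy noise does the same for every $p\ge2$.
- For $\ell_p$-attacks with $p\neq2$, infinite variance is necessary. This excludes Gaussian, Laplace and all bounded noise.
- For spherical classes, a tracing noise can exist only if the dual unit ball is an intersection body. This excludes all noise for $p<2$ and $d\ge5$. For $d\le4$, we construct a tracing noise for every smooth, positively curved norm.
- One noise traces the $\ell_p$ trade-off for all covariances if and only if $p\ge2$ or $d\le2$.

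For the unequal variances of [TUT], we show that Cauchy noise still gives the correct normal vectors, provided that training uses pairs of examples or the trained hyperplane separates the means.

## 2. Related Work

Bhagoji et al. (2019), Dan et al. (2020) and Dobriban et al. (2020) determine optimal robust classifiers for Gaussian classes with a common covariance. Their solution is the target that we try to reach with noise, and Fact 1 below is essentially theirs.

Bishop (1995) relates training with small noise to quadratic regularization. Franceschi et al. (2018) compare the robustness of a fixed classifier to random and to adversarial perturbations. These results are approximations or inequalities. They do not identify the minimizers of the two training problems under a non-Euclidean attack.

Randomized smoothing (Cohen et al., 2019) uses noise to certify a voting classifier. Its guarantees deteriorate with the dimension for $p>2$ (Blum et al., 2020; Yang et al., 2020). We use noise only during training, and the favorable range is the opposite one, $p\ge2$.

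Cauchy projections encode the $\ell_1$ norm, a classical fact used in sketching (Indyk, 2006). More generally, the Schoenberg–Eaton problem asks when the law of $w\cdot\delta$ can depend on a single norm of $w$ (Eaton, 1981; Misiewicz, 1989; Zastavnyi, 1993; Koldobsky, 2011). We reduce the case of arbitrary covariances to this problem. The spherical case is different, because dependence on the Euclidean norm is allowed too. There we use the Fourier theory of intersection bodies (Koldobsky, 1998; Gardner et al., 1999). The quantile bodies in our proofs are the half-space depth regions surveyed by Nagy et al. (2019).

## 3. Tracing the Trade-off with Random Noise

### 3.1. Adversarial Training Rotates the Decision Hyperplane

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the attack norm, and $N$ for its dual norm. For $w\ne0$,
$$\partial N(w)=\{v:\|v\|=1,\ v\cdot w=N(w)\}.$$
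The variable $G$ is standard normal, with density $\phi$ and tail function $Q$.

The two classes are equally likely, with laws $\mathcal N(\mu,\sigma_1^2I)$ and $\mathcal N(-\mu,\sigma_2^2I)$, where $\mu\ne0$. A hyperplane $(w,b)$ with $|w|=1$ predicts the first class when $w\cdot x>b$. Its robust error at radius $\varepsilon$ is
$$\tilde\beta_\varepsilon(w,b)=\frac12Q\Big(\frac{w\cdot\mu-\varepsilon N(w)-b}{\sigma_1}\Big)+\frac12Q\Big(\frac{w\cdot\mu-\varepsilon N(w)+b}{\sigma_2}\Big).$$
Its standard error is $\beta=\tilde\beta_0$. As in [TUT], the compromises between the two goals are the minimizers of $\beta+\lambda\tilde\beta_\varepsilon$.

**Fact 1.** *For $0\le r<\|\mu\|$, the function $w\cdot\mu-rN(w)$ has a unique maximizer $w_r$ on the Euclidean unit ball. For a unit vector $w$ and $r\ge0$, we have $r<\|\mu\|$ and $w=w_r$ if and only if*
$$\mu=mw+rv\quad\text{for some }m>0,\ v\in\partial N(w).\tag{1}$$
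*Let $\varepsilon<\|\mu\|$ and $\lambda>0$. Every minimizer of $\tilde\beta_\varepsilon$ has normal $w_\varepsilon$. Every minimizer of $\beta+\lambda\tilde\beta_\varepsilon$ has normal $w_r$ for some $r\in[0,\varepsilon]$. If $\sigma_1=\sigma_2$, the former has $b=0$, and so does the latter whenever its robust error is below $1/2$.*

The normals $w_r$ do not depend on the variances. We therefore isolate the rotation by taking $\sigma_1=\sigma_2=\sigma$, and return to unequal variances in Section 4.1. Adversarial training at radius $r<\|\mu\|$ then gives $W_r=(w_r,0)$. At larger radii, no hyperplane beats a constant prediction.

Data-randomized training at level $t$ replaces $x$ by $x+t\delta$, where $\delta$ is independent of the example and its label. It minimizes the resulting standard error $\beta^t(w,b)$.

**Definition (Tracing Noise).** A random vector $\delta$ *traces the trade-off* if, for every $\mu\ne0$ and $\sigma>0$, there is a continuous function $r:[0,\infty)\to[0,\|\mu\|)$ such that:

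1. $W_{r(t)}$ is the unique minimizer of $\beta^t$ for every $t\geq0$;
2. $r(0)=0$ and $r(t)\to\|\mu\|$ as $t\to\infty$.

Such a noise produces every adversarially optimal hyperplane and no other hyperplane. We assume no symmetry, density or moments for $\delta$.

Tracing *for a covariance $\Sigma\succ0$* is defined in the same way, with classes $\mathcal N(\pm\mu,\sigma^2\Sigma)$ and with $W_r$ the minimizer of the robust error at radius $r$. Unless a covariance is mentioned, the classes are spherical.

### 3.2. Cauchy Noise Reproduces the Rotation

The attack ball is a *zonoid* if $N(w)=\int|w\cdot e|\,d\tau(e)$ for a finite positive measure $\tau$ on the sphere. Examples are the $\ell_p$ balls with $p\ge2$ and all symmetric convex bodies in the plane (Bolker, 1969). In this case $e^{-N}$ is a characteristic function, since it is a continuous limit of products of Cauchy characteristic functions.

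**Theorem 2.** *Suppose that the attack ball is a zonoid, and let $\mathbb Ee^{iw\cdot\delta}=e^{-N(w)}$. Then $\delta$ traces the trade-off for every covariance, and $r$ can be chosen to be an increasing bijection from $[0,\infty)$ onto $[0,\|\mu\|)$. For spherical classes, the trained normal $w$ satisfies*
$$r(t)\,N(w)=\mathbb E\big[\,t\,w\cdot\delta\ \big|\ \sigma G+t\,w\cdot\delta=w\cdot\mu\,\big].\tag{2}$$

For $\ell_\infty$-attacks, this noise has independent standard Cauchy coordinates. Equation (2) explains the correspondence. Given that an example lands on the decision boundary, the noise has on average moved it as far towards the boundary as an adversary of radius $r(t)$ could.

The main difficulty is that $\beta^t$ is not convex, so its minimizer might jump over part of the trade-off. We exclude this using a harmonic function. Fact 1 and Theorem 2 are proved in Appendix A.

### 3.3. A Threshold Between Dimensions Four and Five

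The unit ball of $N$ is an *intersection body* exactly when $1/N$ is a positive definite distribution, meaning that its Fourier transform is a nonnegative measure (Koldobsky, 1998). The reader may take this as the definition. For $2<q\le\infty$, the $\ell_q$ ball is an intersection body if and only if $d\le4$ (Koldobsky, 2005, Chapter 4).

**Theorem 3.** *If some noise traces the trade-off, then the unit ball of $N$ is an intersection body. In particular, no noise traces it for $\ell_p$-attacks with $1\le p<2$ and $d\ge5$.*

Call the attack norm *regular* if, away from the origin, $N$ is $C^\infty$ and $N^2$ has a positive definite Hessian. Equivalently, the attack ball is smooth with positive curvature.

**Theorem 4.** *If $d\le4$, every regular attack norm has a tracing noise.*

Regular norms are dense among all norms (Schneider, 2014, Section 3.4), and positive definiteness of $1/N$ is a closed condition. Hence, for $d\ge5$, regular norms close enough to $\ell_1$ fail the condition of Theorem 3. This gives the following.

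**Corollary 5.** *Every regular attack norm on $\mathbb R^d$ has a tracing noise if and only if $d\le4$.*

Intersection bodies appear because, under heavy noise, a hyperplane beats random guessing by an amount governed by the density of the projected noise near zero. That density is an integral over a central hyperplane section. The same geometry decides the Busemann–Petty problem (Gardner et al., 1999). Theorems 3 and 4 are proved in Appendix B.

## 4. Choosing the Noise

### 4.1. Different Noise and Data Models

**Light-Tailed Noise.** The heavy tails in Theorem 2 cannot be avoided.

**Proposition 6.** *For an $\ell_p$-attack with $p\ne2$, every tracing noise has $\mathbb E|\delta|^2=\infty$.*

**Unknown Covariance.** The construction in Theorem 4 uses the spherical shape of the classes. Without that information, the obstruction appears earlier.

**Theorem 7.** *For an $\ell_p$-attack with $1\le p\le\infty$, a single noise traces the trade-off for all covariances if and only if $p\ge2$ or $d=2$.*

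**Unequal Variances.** Cauchy noise also selects the right normals in the setting of [TUT].

**Proposition 8.** *Let the attack norm and $\delta$ be as in Theorem 2, and let $\sigma_1,\sigma_2>0$ be arbitrary.*

1. *Every minimizer of $\beta^t$ that strictly separates the means has normal $w_r$ for some $r<\|\mu\|$.*
2. *Let $x_1,x_2$ be independent noisy examples from the two classes. The pairwise error $\mathbb P(w\cdot x_1<w\cdot x_2)$ has the unique unit minimizer $w_{r(t)}$, where $r$ is an increasing bijection from $[0,\infty)$ onto $[0,\|\mu\|)$.*

Given the normal, choosing the offset is the one-dimensional problem studied in [TUT]. We do not claim that the noise also selects the right offset when $\sigma_1\ne\sigma_2$. The proofs for this section are in Appendix C.

### 4.2. A Case Study

Take $d=784$, $\sigma=1$, $\mu=(4,0.4,\dots,0.4)$, and an $\ell_\infty$-attack with $\varepsilon=0.5$. By (1), $w_r$ is proportional to $\mu$ soft-thresholded at $r$. Thus $w_r=e_1$ for $0.4\le r<4$. The errors below follow from the formulas of Section 3.1.

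| Training | Normal | Standard error | Robust error |
|---|---|---|---|
| Standard, or isotropic Gaussian noise at any level | $w_0$ | $<10^{-30}$ | 92.7% |
| Adversarial | $e_1$ | 0.003% | 0.023% |
| Cauchy noise at any level with $r(t)\ge0.4$ | $e_1$ | 0.003% | 0.023% |

At a finite noise level, Cauchy noise sets the weights of all 783 weak features exactly to zero.

## 5. Conclusion

For linear classification of Gaussian classes with a common covariance, whether noise can reproduce adversarial training depends on the geometry of the attack ball. A zonoid is sufficient, and a dual ball that is an intersection body is necessary. For spherical classes, all regular norms can be handled precisely up to dimension four.

We have not characterized the individual norms between the two conditions. In particular, the spherical case with $p<2$ and $d\in\{3,4\}$ remains open, since these norms are not regular. Our impossibility results concern exact tracing. Approximate tracing, surrogate losses and finite samples are not addressed.

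## References

[TUT] *Towards Understanding the Trade-off Between Accuracy and Adversarial Robustness.*

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

Bishop, C. M. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7, 1995.

Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 21, 2020.

Bolker, E. D. A class of convex bodies. *Trans. Amer. Math. Soc.*, 145, 1969.

Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Craig, J. W. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *MILCOM*, 1991.

Dan, C., Wei, Y., and Ravikumar, P. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020.

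Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.

Eaton, M. L. On the projections of isotropic distributions. *Ann. Statist.*, 9, 1981.

Franceschi, J.-Y., Fawzi, A., and Fawzi, O. Robustness of classifiers to uniform $\ell_p$ and Gaussian noise. *AISTATS*, 2018.

Gardner, R. J., Koldobsky, A., and Schlumprecht, T. An analytic solution to the Busemann–Petty problem on sections of convex bodies. *Ann. of Math.*, 149, 1999.

Indyk, P. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53, 2006.

Koldobsky, A. Intersection bodies, positive definite distributions, and the Busemann–Petty problem. *Amer. J. Math.*, 120, 1998.

Koldobsky, A. *Fourier Analysis in Convex Geometry.* AMS, 2005.

Koldobsky, A. Positive definite functions and stable random vectors. *Israel J. Math.*, 185, 2011.

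Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

Misiewicz, J. Positive definite norm dependent functions on $\ell^\infty$. *Statist. Probab. Lett.*, 8, 1989.

Nagy, S., Schütt, C., and Werner, E. Halfspace depth and floating body. *Statistics Surveys*, 13, 2019.

Rockafellar, R. T. *Convex Analysis.* Princeton, 1970.

Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory.* 2nd edition, Cambridge, 2014.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

Zastavnyi, V. P. Positive definite functions depending on the norm. *Russian J. Math. Phys.*, 1, 1993.

## A. Proofs for the Rotation and for Cauchy Noise

When the variances are equal, we rescale so that $\sigma=1$. Put $X=Z+t\delta$ with $Z\sim\mathcal N(0,I)$. A hyperplane with $w\cdot\mu\le0$ has $\beta^t\ge1/2$. Otherwise,
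$$1-2\beta^t(w,b)=\mathbb P\big(|w\cdot X-b|\le w\cdot\mu\big).\tag{3}$$
If $w\cdot X$ is a scale mixture of centered Gaussians, then $b=0$ is the unique best offset.

### A.1. Proof of Fact 1

For $r<\|\mu\|$, projecting $\mu$ onto the attack ball of radius $r$ gives a decomposition (1). Conversely, (1) implies
$$w'\cdot\mu-rN(w')\le m\,w'\cdot w\quad\text{for all }w',$$
with equality at $w'=w$. So $w$ is the unique maximizer on the unit ball, and $\|\mu\|\ge w\cdot\mu/N(w)>r$. The claim about the normal of a minimizer of $\tilde\beta_\varepsilon$ follows because $Q$ is strictly decreasing.

Both coordinates of $T(w)=(w\cdot\mu,\ w\cdot\mu-\varepsilon N(w))$ are concave. By separation, a Pareto-maximal point of $T$ on the unit ball maximizes a convex combination of the coordinates, so it is some $w_r$ with $r\in[0,\varepsilon]$. Every unit vector $w$ therefore satisfies $T(w)\le T(w_r)$ for some such $r$. For fixed $b$, the objective $\beta+\lambda\tilde\beta_\varepsilon$ is strictly decreasing in both coordinates. Hence a minimizer has $T(w)=T(w_r)$, which forces $w=w_r$.

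Finally, $Q(x-b)+Q(x+b)<1$ exactly when $x>0$, and then $b=0$ is its unique minimizer. ∎

We will also use the following observation. The directional derivative $N'(w;\cdot)$ is the support function of $\partial N(w)$. So, for a unit vector $w$ and $r\ge0$, separation in $w^\perp$ gives
$$e\cdot\mu\le rN'(w;e)\ \text{ for all }e\perp w\quad\Longrightarrow\quad\mu\in\big(w\cdot\mu-rN(w)\big)w+r\,\partial N(w).\tag{4}$$

### A.2. The Sum of a Gaussian and a Cauchy Variable

Let $\xi$ be standard Cauchy and independent of $G$. For $y\ge0$, define
$$U(a,y)=\mathbb P(G+y\xi\le a)-\frac12=\frac1\pi\int_0^\infty\frac{\sin sa}{s}\,e^{-sy-s^2/2}\,ds.$$
Consider the entire function
$$\Psi(z)=\frac1\pi\int_0^\infty e^{isz-s^2/2}\,ds,\qquad\Psi(a+iy)=V+iS.$$
Then $U_a=V$ and $U_y=-S$. Here $V>0$ is the density of $G+y\xi$. Put $\ell(a,y)=yS/V$.

**Lemma 9.** *For $a>0$, we have $\ell(a,y)=\mathbb E[y\xi\mid G+y\xi=a]$. As $y$ goes from $0$ to $\infty$, it increases strictly from $0$ to $a$. The convergence to $a$ is uniform for bounded $a$.*

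*Proof.* For $y>0$, differentiating $U=\pi^{-1}\mathbb E\arctan((a-G)/y)$ gives
$$\ell(a,y)=\frac{\int u\,\phi(a-u)(u^2+y^2)^{-1}\,du}{\int\phi(a-u)(u^2+y^2)^{-1}\,du}.$$
This is the stated conditional mean. Multiplying both integrals by $y^2$ gives the limit at infinity.

Pairing $u$ with $-u$ shows that $\ell$ is the mean of the increasing function $u\tanh(au)$ under the density on $(0,\infty)$ proportional to
$$\frac{\cosh(au)\,e^{-u^2/2}}{u^2+y^2}.$$
For $y'>y$, the likelihood ratio is proportional to $(u^2+y^2)/(u^2+y'^2)$, which is strictly increasing in $u$. So the mean is strictly increasing in $y$. ∎

**Lemma 10.** *Fix $u_0\in(0,1/2)$, and define $A(y)>0$ by $U(A(y),y)=u_0$. Then $A$ is convex on $(0,\infty)$, and $A'(y)=\ell(A(y),y)/y$.*

*Proof.* Implicit differentiation gives $A'=S/V$. By the Cauchy–Riemann equations $V_a=S_y$ and $V_y=-S_a$,
$$A''=\frac{V^2V_a+2VSS_a-S^2V_a}{V^3}=\frac1V\,\partial_a\frac{|\Psi|^2}{V}.$$
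It suffices to show that $V/|\Psi|^2=\operatorname{Re}(1/\Psi)$ is nonincreasing in $a>0$.

This function is positive and harmonic in the upper half-plane, and continuous up to the real axis. By the Herglotz representation, it is a constant multiple of $y$ plus the Poisson integral of its boundary values $\phi(x)/|\Psi(x)|^2$. Convolution with the Poisson kernel preserves the class of even functions that are nonincreasing in $|x|$. So we need only check that $e^{x^2/2}|\Psi(x)|^2$ is even and increasing in $|x|$.

Write $|\Psi(x)|^2$ as a double integral, and change to the difference and the sum of the two variables:
$$\pi^2|\Psi(x)|^2=2\sqrt\pi\int_0^\infty\cos(xD)\,e^{-D^2/4}\,Q(D/\sqrt2)\,dD.$$
Insert the formula $Q(z)=\pi^{-1}\int_0^{\pi/2}e^{-z^2/(2\sin^2\vartheta)}\,d\vartheta$, valid for $z\ge0$ (Craig, 1991). With $k=1+\sin^{-2}\vartheta$, we obtain
$$\pi^2|\Psi(x)|^2=2\int_0^{\pi/2}k^{-1/2}e^{-x^2/k}\,d\vartheta.$$
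Since $k\ge2$, the claim follows. ∎

### A.3. Proof of Theorem 2

A linear change of variables preserves zonoids and the relation $\mathbb Ee^{iw\cdot\delta}=e^{-N(w)}$. We may therefore take the covariance to be $I$.

For a unit vector $w$, the variable $w\cdot X$ has the law of $G+tN(w)\xi$, which is a Gaussian scale mixture. By (3), training sets $b=0$ and maximizes $U(w\cdot\mu,tN(w))$ over the sphere. At $t=0$ the unique maximizer is $w_0$.

Let $t>0$ and let $w$ be a maximizer. Put $a=w\cdot\mu>0$ and $y=tN(w)$. Let $A$ be the level curve through $(a,y)$, and set
$$r=tA'(y)=\frac{\ell(a,y)}{N(w)}.$$
By Lemma 9, this is (2). Every unit vector $w'$ satisfies $w'\cdot\mu\le A(tN(w'))$, with equality exactly at the maximizers. Differentiating at $w$ and using (4) gives (1), with $m=a-\ell(a,y)>0$. Thus $w=w_r$ and $r<\|\mu\|$.

For any other unit vector $w'$, Fact 1 and Lemma 10 give
$$w'\cdot\mu<a+r\big(N(w')-N(w)\big)\le A(tN(w')).$$
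So the maximizer is unique. By compactness it is continuous in $t$. Hence $r(t)$ is continuous, with $r(0)=0$.

If $r(t)=r(t')$, then the two trained normals agree, and Lemma 9 forces $t=t'$. So $r$ is strictly increasing. As $t\to\infty$, Lemma 9 gives $m\to0$. By (1), $r=\|\mu-mw\|\to\|\mu\|$. ∎

## B. Proofs for the Dimension Threshold

In this appendix, $c$ and $C$ denote positive constants that depend only on $d$ and $N$.

### B.1. Proof of Theorem 3

Let $\delta$ trace the trade-off, and fix $t$. Put $H(w,a)=\mathbb P(|w\cdot X|\le a)$. For $\alpha\in(0,1)$ and $w\neq0$, define $h_\alpha(w)$ by $H(w,h_\alpha(w))=\alpha$. Since $X$ has a positive density, $h_\alpha$ is well defined, positive, continuous, even and homogeneous of degree one.

**Lemma 11.** *Each $h_\alpha$ is a norm. For a unit vector $w$, every element of $\partial h_\alpha(w)$ has the form $mw+rv$ with $m>0$, $r\ge0$ and $v\in\partial N(w)$.*

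*Proof.* Consider the symmetric convex body
$$D=\{x:w\cdot x\le h_\alpha(w)\text{ for all unit }w\}.$$
Take a mean $\mu\in\partial D$. By (3), the best hyperplanes through the origin are those with $w\cdot\mu=h_\alpha(w)$. Since $\delta$ traces the trade-off, there is exactly one such unit vector $w(\mu)$, and it satisfies (1).

The gauge of $D$ is $\max_{|w|=1}w\cdot x/h_\alpha(w)$. Its subdifferential is the convex hull of the maximizing vectors $w/h_\alpha(w)$. Hence $w(\mu)$ is the only outer unit normal of $D$ at $\mu$.

Now take any unit vector $w$, and any $\mu$ that maximizes $w\cdot x$ over $D$. Then $w=w(\mu)$, so $h_\alpha(w)=w\cdot\mu$. Thus $h_\alpha$ is the support function of $D$. Its subgradients at $w$ are exactly these points $\mu$, and they satisfy (1). ∎

**Step 1: Uniform regularity.** Let $\Lambda$ be the ratio of the maximum of $N$ on the sphere to its minimum. A subgradient as in Lemma 11 satisfies
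$$|mw+rv|\le\Lambda\big(m+rN(w)\big)=\Lambda h_\alpha(w).$$
So $h_\alpha(w')\ge h_\alpha(w)(1-\Lambda|w'-w|)$, and $\log h_\alpha$ is $\Lambda$-Lipschitz along great circles. In particular, for all unit vectors $w,w'$,
$$H(w,a)\le H(w',e^{\pi\Lambda}a).\tag{5}$$

Multiplying $\delta$ by an independent random sign does not change $H$. From here on we use only $H$, so we may compute with a symmetric $\delta$.

Let $\rho_t(w)$ be the density of $w\cdot X$ at zero. Then $1/\rho_t=\lim_{\alpha\to0}2h_\alpha/\alpha$ is a norm, and $\log\rho_t$ is $\Lambda$-Lipschitz on the sphere. Moreover,
$$\rho_t(w)=\frac1{2\pi}\int_{\mathbb R}\mathbb Ee^{isw\cdot X}\,ds.$$
The integrand is positive definite in $w$ and bounded in absolute value by $e^{-s^2|w|^2/2}$. Since $1/|w|$ is locally integrable, $\rho_t$ is a positive definite distribution.

**Step 2: Linearization, uniformly in $t$.** We claim that
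$$H(w,a)=2a\rho_t(w)\big(1+O(a^2)\big)\qquad(|w|=1,\ 0<a\le1),\tag{6}$$
with a constant independent of $t$ and $w$.

Let $w'$ be uniform on the sphere. Its first coordinate has a density bounded above and below on $[-1/2,1/2]$. Therefore, for every fixed $x\in\mathbb R^d$,
$$\mathbb P\big(|G+w'\cdot x|\le2e^{\pi\Lambda}\big)\le\frac{C}{1+|x|},\qquad\mathbb E\,\phi(w'\cdot x)\ge\frac c{1+|x|}.$$
Average over $x=t\delta$. Using (5) and the Lipschitz bound on $\log\rho_t$, we get
$$H(w,2)\le C\,\mathbb E\rho_t(w')\le C\rho_t(w).$$

Put $Y=tw\cdot\delta$. The density of $w\cdot X$ at $z$ is $e^{-z^2/2}F(z)$, where
$$F(z)=\mathbb E[\phi(Y)\cosh(zY)].$$
This is a power series in $z^2$ with nonnegative coefficients, and $F(0)=\rho_t(w)$. Integrating the density over $[1,2]$ gives $F(1)\le CH(w,2)\le CF(0)$. Thus $F(0)\le F(z)\le(1+Cz^2)F(0)$ for $|z|\le1$, which proves (6).

**Step 3: The limit of heavy noise.** By the Arzelà–Ascoli theorem, there are $t_j\to\infty$ such that positive multiples of $\rho_{t_j}$ converge uniformly on the sphere to a positive function $\rho$. Extend $\rho$ homogeneously with degree $-1$. It is a positive definite distribution, and $1/\rho$ is a norm.

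Fix a unit vector $x$, and take $\mu=\eta x$ with $0<\eta<1$. By (1), the trained normal $w^j$ at level $t_j$ satisfies $w^j\cdot\mu>r(t_j)N(w^j)$. Since $r(t_j)\to\|\mu\|$, any limit point $w$ maximizes $w\cdot x/N(w)$. By (6), it also satisfies
$$(w\cdot x)\rho(w)\ge(1-C\eta^2)M(x),\qquad M(x):=\max_{|w'|=1}(w'\cdot x)\rho(w').$$
Letting $\eta\to0$ along a subsequence, we find one unit vector $w$ that maximizes both $w\cdot x/N(w)$ and $(w\cdot x)\rho(w)$.

Wherever the norms $M$ and $\|\cdot\|$ are both differentiable, it follows that
$$\nabla\log M(x)=\frac{w}{w\cdot x}=\nabla\log\|x\|.$$
This holds almost everywhere, and both functions are locally Lipschitz on the connected set $\mathbb R^d\setminus\{0\}$. So the two norms are proportional. Their duals $1/\rho$ and $N$ are then proportional too, and $1/N$ is positive definite. ∎

### B.2. Proof of Theorem 4

We construct a noise whose projections are Gaussian scale mixtures. Their widths are governed by $N$ at very small scales and by the Euclidean norm at large scales. A sufficiently slow transition gives both a nonnegative density and a unique minimizer.

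**Step 1: Signed kernels.** For $\theta\in[0,1]$, put $N_\theta=(1-\theta)|\cdot|+\theta N$. Regularity is equivalent to $\nabla^2N(w)$ being positive definite on $w^\perp$, so every $N_\theta$ is regular. Let $k_\theta$ be the inverse Fourier transform of $e^{-N_\theta^2/2}$. It is real and even, but may take negative values.

The derivatives in $w$ of order $j\le d+1$ of $e^{-N_\theta^2/2}$, and of its $\theta$-derivative, are $O(1+|w|^{2-j})$ near zero and decay rapidly at infinity. They are therefore integrable. They are also the weak derivatives, because the boundary terms on small spheres vanish. Hence
$$|k_\theta(x)|+|\partial_\theta k_\theta(x)|\le C(1+|x|)^{-d-1}.\tag{7}$$

It follows that
$$P_\theta(x)=\int_0^\infty s^{-d}k_\theta(x/s)\,ds$$
is jointly continuous for $x\neq0$ and homogeneous of degree $1-d$. It is the inverse Fourier transform of $\sqrt{\pi/2}\,/N_\theta$. We claim that
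$$P_\theta(x)\ge c|x|^{1-d}.\tag{8}$$
This is the only place where $d\le4$ is used.

Fix a unit vector $x$. Let $L_z=\{w:N_\theta(w)\le1,\ w\cdot x=z\}$, and let $\mathcal A(z)$ be its $(d-1)$-dimensional volume. By Theorem 1 of Gardner et al. (1999), which applies to smooth symmetric bodies, the Fourier transform of $1/N_\theta$ at $x$ is a positive constant times
$$\mathcal A(0)\quad(d=2),\qquad\int_0^\infty\frac{\mathcal A(0)-\mathcal A(z)}{z^2}\,dz\quad(d=3),\qquad-\mathcal A''(0)\quad(d=4).$$
Strong convexity of $N_\theta^2$ gives $\frac12(L_z+L_{-z})\subset\sqrt{1-cz^2}\,L_0$ whenever $L_z$ is nonempty. The Brunn–Minkowski inequality then gives
$$\mathcal A(z)\le(1-cz^2)^{(d-1)/2}\mathcal A(0).$$
So all three quantities are strictly positive, and (8) follows by compactness.

**Step 2: The noise.** Let $K$ be large and $s_0=\exp(-e^K)$. Put $\chi(s)=\min(1,s^{-2})$ and
$$\theta(s)=\begin{cases}\min\{1,\ K^{-1}\log\log(1/s)-1\},&0<s<s_0,\\0,&s\ge s_0.\end{cases}$$
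The function $\theta$ is $1/K$-Lipschitz in $\log s$. On $(0,1)$, it is also $1/K$-Lipschitz in $\log\log(1/s)$. Define
$$f(x)=\frac12\int_0^\infty s^{-d}k_{\theta(s)}(x/s)\,\chi(s)\,ds.$$
By (7), $f$ is integrable. Its integral is one, since $\int_0^\infty\chi=2$. We show that $f\ge0$.

Compare $2f(x)$ with $P_{\theta(|x|)}(x)$. Replacing $\chi$ by $1$ changes the integral by at most $C\int_1^\infty s^{-d}ds\le C$. Replacing $\theta(s)$ by $\theta(|x|)$ then changes it by at most
$$\frac CK\int_0^\infty s^{-d}\,\Big|\log\frac s{|x|}\Big|\,\Big(1+\frac{|x|}s\Big)^{-d-1}ds\le\frac CK|x|^{1-d}.$$
By (8), $2f(x)\ge(c-C/K)|x|^{1-d}-C$. For large $K$, this is positive when $0<|x|\le x_0$, where $x_0>0$ does not depend on $K$.

Now let $|x|\ge x_0$. By (7), the scales $s<s_0$ contribute at least $-Cs_0^2|x|^{-d-1}$. At all other scales the kernel is the Gaussian density $k_0>0$, and the scales $s\in[|x|,2|x|]$ contribute at least $c|x|^{-d-1}$. So $f(x)>0$ for large $K$.

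Let $\delta$ have density $f$. Then
$$\mathbb Ee^{iw\cdot\delta}=\frac12\int_0^\infty e^{-s^2N_{\theta(s)}(w)^2/2}\chi(s)\,ds.$$
Every projection is thus a Gaussian scale mixture, and training sets $b=0$.

**Step 3: The training objective.** Let $t>0$, and put $\tau=1/t$ and
$$n_s(u)=\big(\tau^2|u|^2+s^2N_{\theta(s)}(u)^2\big)^{1/2}.$$
Represent each direction with $w\cdot\mu>0$ by its multiple $u$ satisfying $u\cdot\mu=t$. By (3), training maximizes
$$J(u)=\int_0^\infty\mathbb P\big(|G|\le1/n_s(u)\big)\,\chi(s)\,ds$$
on this affine hyperplane. A maximizer exists by compactness of the sphere.

For $u\ne0$, set
$$w=\frac u{|u|},\qquad a=\frac1{|u|},\qquad z_s=\frac a{n_s(w)},\qquad\omega_s=2z_s\phi(z_s),\qquad g_s=\nabla\log n_s(w).$$
Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $\omega_s\chi(s)$, and let $\bar g=\int g_s\,d\nu$.

Up to scalar factors, the norms $n_s$ belong to the compact family of regular norms
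$$\big(\zeta|\cdot|^2+(1-\zeta)N_\theta^2\big)^{1/2},\qquad(\zeta,\theta)\in[0,1]^2.$$
Consequently $|g_s|\le C$. Also $\partial_e^2n_s(w)/n_s(w)\ge c_0|e_\perp|^2$ for a constant $c_0=c_0(d,N)>0$, where $e_\perp$ is the component of $e$ orthogonal to $w$.

Differentiation under the integral gives
$$\nabla J(u)=-a\int\omega_sg_s\,\chi\,ds,\tag{9}$$
$$\partial_e^2J(u)=-a^2\int\omega_s\Big[\frac{\partial_e^2n_s(w)}{n_s(w)}-(2-z_s^2)(e\cdot g_s)^2\Big]\chi\,ds.\tag{10}$$

**Lemma 12.** *As $K\to\infty$, $\int|g_s-\bar g|^2d\nu\to0$, uniformly in $\tau>0$ and $u\ne0$.*

*Proof.* Let $\eta=\max(a,\tau)$. Since $n_s(w)$ is comparable to $\tau+s$, we have
$$\omega_s\le\frac{Ca}{\eta+s}\quad\text{for all }s,\qquad\omega_s\ge\frac{ca}s\quad\text{for }s\ge\eta.$$

Suppose first that $L:=\log(1/\eta)\ge K$. Then $\int\omega_s\chi\,ds\ge caL$, so
$$d\nu(s)\le\frac{C\chi(s)}{L(\eta+s)}\,ds.\tag{11}$$
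Thus $\nu(s\le K\eta)\le C\log(1+K)/K$ and $\nu(s\ge e^{-L/\sqrt K})\le C/\sqrt K$. For all remaining $s$, we have $\tau/s\le1/K$ and $|\theta(s)-\theta(\eta)|\le(\log K)/K$. For those $s$, the vector $g_s$ lies within $C(\log K)/K$ of $\nabla\log N_{\theta(\eta)}(w)$. Since $|g_s|\le C$, the variance tends to zero.

Suppose next that $\eta>e^{-K}$. For $s\ge s_0$ we have $g_s=w$, so it suffices to bound $\nu(s<s_0)$. Take $s<s_0$ and $s'\in[e^{-K}/2,e^{-K}]$. For large $K$, we have $z_s\ge z_{s'}$. If $\tau\ge e^{-K}$, then $z_s\le\sqrt2\,z_{s'}$. Otherwise $a>e^{-K}>\tau$, and then $z_{s'}\ge1/\sqrt2$. In both cases $\omega_s\le C\omega_{s'}$. Therefore $\nu(s<s_0)\le Cs_0e^K\to0$. ∎

**Step 4: Uniqueness.** Fix $K$ so large that Step 2 holds and the variance in Lemma 12 is below $c_0/2$. Suppose that $e\ne0$ and $\partial_eJ(u)=0$, so that $e\cdot\bar g=0$. Euler's identity gives $w\cdot g_s=w\cdot\bar g=1$. Hence $e_\perp\ne0$ and
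$$e\cdot g_s=e_\perp\cdot(g_s-\bar g).$$
By (10), $\partial_e^2J(u)<0$.

If $J$ had two maximizers on $\{u\cdot\mu=t\}$, its restriction to the segment between them would have an interior minimum. This contradicts the last inequality. So the trained normal is unique, and hence continuous in $t$.

**Step 5: Identification of the minimizer.** A direct computation gives
$$g_s=(1-\gamma_s)w+\gamma_s\frac{\nabla N(w)}{N(w)},\qquad\gamma_s=\frac{s^2\theta(s)N(w)N_{\theta(s)}(w)}{n_s(w)^2}\in[0,1).$$
Put $\bar\gamma=\int\gamma_s\,d\nu$. At the maximizer, (9) and the Lagrange condition give $\mu=(w\cdot\mu)\bar g$. This is (1), with
$$m=(w\cdot\mu)(1-\bar\gamma)>0,\qquad r(t)=\frac{(w\cdot\mu)\,\bar\gamma}{N(w)}.$$
So the trained hyperplane is $W_{r(t)}$, and $r$ is continuous for $t>0$. Since $\gamma_s\le Cs_0^2t^2$, we have $r(t)\to0$ as $t\to0$.

As $t\to\infty$, we have $\eta\le\max(1,|\mu|)/t\to0$, so $L\to\infty$. By (11), $\nu$ concentrates on the scales $L\eta\le s\le\exp(-e^{2K})$. There $\theta(s)=1$ and $\tau/s\le1/L$, so $\bar\gamma\to1$. Thus $m\to0$, and $r(t)=\|\mu-mw\|\to\|\mu\|$. ∎

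## C. Proofs for Different Noise and Data Models

By (1), the normals produced by a tracing noise satisfy $w\cdot\mu/N(w)\to\|\mu\|$. Consider an $\ell_p$-attack with $p\ne2$, and let $q$ be the dual exponent. For $\mu=(2,1,0,\dots,0)$, Hölder's inequality is strict: $|\mu|^2<\|\mu\|_p\|\mu\|_q$. So **a noise that always yields the normal $\mu/|\mu|$ does not trace the trade-off**.

### C.1. Proof of Proposition 6

Suppose that $\delta$ traces the trade-off and has finite variance, and fix $t$. Consider a smooth arc on the sphere. At almost every point, both $h_\alpha$ and $N$ are differentiable along the arc, and each derivative can be computed from any subgradient. By Lemma 11, the derivative of $h_\alpha$ is a nonnegative multiple of that of $N$. So on any arc where $N$ is monotone, every $h_\alpha$ is monotone in the same sense. The same is true of the quadratic form
$$R(w)=\mathbb E(w\cdot X)^2=\int_0^1h_\alpha(w)^2\,d\alpha.$$

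On the unit circle of a coordinate plane, $N=\|\cdot\|_q$ alternately increases and decreases on eight arcs. A quadratic form that is not constant on the circle has only four critical points there. So $R$ is constant on each such circle, and hence on the sphere.

It follows that every $h_\alpha$ is constant on each arc where $N$ is monotone. By rotations in coordinate planes, any unit vector is joined to $e_1$ by finitely many such arcs. The law of $|w\cdot X|$ is therefore the same for all unit vectors $w$. By (3), the trained normal is always $\mu/|\mu|$, a contradiction. ∎

### C.2. Proof of Theorem 7

If $p\ge2$ or $d=2$, Theorem 2 applies. Suppose that $p<2$, $d\ge3$, and $\delta$ traces the trade-off for all covariances.

Let $h^{\Sigma,t}_\alpha(w)$ be the $\alpha$-quantile of $|w\cdot(t^{-1}\Sigma^{1/2}Z+\delta)|$. By Lemma 11 and a linear change of variables, it is a norm, and
$$\partial h^{\Sigma,t}_\alpha(w)\subset\{m\Sigma w+rv:\ m,r\ge0,\ v\in\partial N(w)\}.\tag{12}$$

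For all but countably many $\alpha$, the $\alpha$-quantile of $|w\cdot\delta|$ is unique for every rational $w$. Fix such an $\alpha$. As $t\to\infty$, the norms $h^{\Sigma,t}_\alpha$ converge to these quantiles at rational points. They therefore converge locally uniformly to a seminorm $h$ that does not depend on $\Sigma$. Their subgradients converge to $\nabla h$ wherever it exists (Rockafellar, 1970, Theorems 10.8 and 24.5).

Let $h$ and $N$ both be differentiable at a unit vector $w$, and put $v=\nabla N(w)$. The matrix
$$\Sigma=\frac{vv^\top}{v\cdot w}+I-ww^\top$$
is positive definite and satisfies $\Sigma w=v$. By (12), $\nabla h(w)$ is a multiple of $\nabla N(w)$. Euler's identity then gives $\nabla(h/N)=0$ almost everywhere, so $h$ is a constant multiple of $N$.

Thus $|w\cdot\delta|/N(w)$ has the same law for all rational $w\ne0$. By continuity,
$$\mathbb E\cos(w\cdot\delta)=g(\|w\|_q)$$
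for a continuous function $g$. For $d\ge3$ and $2<q\le\infty$, every continuous positive definite function of $\|w\|_q$ is constant (Zastavnyi, 1993; Misiewicz, 1989, for $q=\infty$). Hence $\delta=0$ almost surely. For spherical classes the trained normal is then always $\mu/|\mu|$, a contradiction. ∎

### C.3. Proof of Proposition 8

For the first claim, the case $t=0$ is Fact 1. Let $t>0$, and put $a_1=w\cdot\mu-b$, $a_2=w\cdot\mu+b$ and $y=tN(w)$. A minimizer has $w\cdot\mu\ge0$, since otherwise replacing $w$ by $-w$ would lower both class errors. Strict separation of the means then gives $a_1,a_2>0$. We have
$$1-2\beta^t=\sum_{i=1}^2U(a_i/\sigma_i,\,y/\sigma_i).$$

Optimality in $b$ shows that the two terms have the same derivative $D>0$ with respect to their own $a_i$. Their derivatives in $y$ are $-D\ell_i/y$, where Lemma 9 gives
$$\ell_i=\sigma_i\,\ell(a_i/\sigma_i,\,y/\sigma_i)\in(0,a_i).$$
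Optimality in $w$ and (4) now give (1), with
$$r=\frac{\ell_1+\ell_2}{2N(w)},\qquad m=\frac{a_1+a_2-\ell_1-\ell_2}2>0.$$

For the second claim, note that half the difference of two independent copies of $\delta$ has the law of $\delta$. So $(x_1-x_2)/2$ has the law of $\mu+\sigma Z+t\delta$, with $\sigma^2=(\sigma_1^2+\sigma_2^2)/4$. The pairwise error is therefore $\beta^t(w,0)$ for the problem with common variance $\sigma^2$, and Theorem 2 applies. ∎
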